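# What May a Searcher Know? Falling Reservation Prices and Convex Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines which prior knowledge about an offer distribution is compatible with searching by myopic reservation prices. There are finitely many possible offers, and the searcher is a Bayesian who is sure that each has positive probability. If the reservation price rule is optimal for all payoffs, search costs and numbers of search opportunities, then the convex hull of the support of the prior is the core of a convex capacity. Conversely, every such core containing a strictly positive distribution is the exact support of a log-concave prior whose reservation prices fall, in the sense of Adam (2001), for all payoffs, costs and discount factors. The mean of this prior can be placed anywhere in the relative interior of the core. Conditioning a Dirichlet prior on the core does not achieve this: for one core on four offers it fails for all Dirichlet parameters.

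JEL-Class. No.: D81, D83

Keywords: Optimal Search, Learning, Reservation Prices, Convex Capacities, Negative Correlation

## 1 Introduction

A searcher who does not know the distribution of offers must value each draw both as a prize and as a signal. Since Rothschild [17] it has been known that the second role can upset reservation price behavior. Adam [1] showed that it does no harm when reservation prices are falling. The searcher can then apply the rule of Weitzman [20] to current beliefs and ignore the value of information. This paper asks what a Bayesian searcher can know about the market if that rule is to be optimal.

Consider a sector whose firms offer finitely many types of jobs. Workers share the same information about the sector, but they value the jobs differently and have different search costs. If their prior is Dirichlet, the rule is optimal for all of them. A Dirichlet prior, however, regards every offer distribution as possible, and workers usually know more than that. They may know bounds on the share of each job, or the average working time, or that one job is more common than another. Which of these facts can be built into a prior without losing the rule?

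I find that the first can and that the other two in general cannot. Suppose that no job is ever ruled out. Then a closed convex set of offer distributions is compatible with the rule, for all payoffs, costs and numbers of firms, if and only if it is the core of a convex capacity.

The result has two uses. First, it shows that familiar specifications, such as a known mean or an entropy ball, make the rule suboptimal for some searcher however the prior weights are chosen. Second, it supplies a prior with falling reservation prices on every core. This is the harder half, because the obvious candidates fail.

Earlier work gives sufficient conditions on predictive distributions, with the Dirichlet prior as the leading Bayesian example (Rosenfield and Shapiro [16], Bikhchandani and Sharma [3], Adam [1]). Lehrer and Li [13] characterize monotone search problems with two candidate distributions and given payoffs. Olszewski and Weber [15] and Choi [6] ask which preferences admit index rules when distributions are known. Here preferences are standard and the question concerns beliefs.

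The necessity half has relatives outside search theory. Jain and Vazirani [12] and Chakrabarty and Devanur [5] connect submodularity with the comparative statics of maximizing a weighted product, which resembles maximizing a multinomial likelihood. Wagner [19] and Brändén and Huh [4] show that negative correlation under all exponential tilts forces a matroid structure on the support of a homogeneous discrete measure. In that setting the converse is false, since some matroids support no such measure on their bases [2]. Theorem 2 shows that the converse holds for every base polytope once the measure may fill the polytope, and that it survives multinomial sampling. I know of no earlier result of this kind.

Section 2 sets up the model and Section 3 treats a given prior. Section 4 contains the main results and Section 5 discusses their limits. The longer proofs are in the appendix.

## 2 The Model

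There are finitely many boxes of finitely many colors, and beliefs are independent across colors. I describe one color.

A box contains one of the offers $[N]=\{1,\dots,N\}$, where $N\ge2$. Offer $k$ pays $x_k\geq 0$, and the payoffs are distinct. Opening a box costs $c>0$ and causes a delay with discount factor $\beta\in(0,1]$. There is full recall and a nonnegative outside option.

Offers are independent draws from an unknown element $p$ of the probability simplex $\Delta$. Write $p(S)=\sum_{k\in S}p_k$, and let $\mathbf 1_S$ be the indicator vector of $S$. Let $\Delta^\circ$ be the set of strictly positive distributions. Except in Example 3, every prior $\mu$ satisfies

**Assumption P.** $\mu(\Delta^\circ)=1$.

The *belief set* of $\mu$ is the convex hull of its support in $\Delta$. It records all linear inequalities on $p$ of which the searcher is sure.

A history is a vector $n$ of offer counts. The posterior is proportional to $p^n\mu(dp)$, where $p^n=\prod_kp_k^{n_k}$, and $\pi(n)$ denotes its mean. The reservation price $R(n)$ is the unique zero of the nonincreasing function
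$$Q(n,y)=\beta\sum_k\pi_k(n)(x_k-y)^+-(1-\beta)y-c .$$
The *reservation price rule* stops when no closed box has a reservation price above the best payoff in hand. Otherwise it opens a box with the highest reservation price. Adam [1, Theorem 1] proves that the rule is optimal if every color satisfies
$$R(n+\mathbf 1_i)\le\max\{R(n),x_i\}\quad\text{for all } n \text{ and } i. \tag{1}$$

**Definition.** A prior *has falling reservation prices* if (1) holds for all payoffs, costs and discount factors. It *justifies the rule* if the rule is optimal in every undiscounted problem with a single color and this prior, whatever the payoffs, cost, outside option and number of boxes.

By Adam's theorem the first property implies the second.

## 3 Benchmark: A Given Prior

Bayes' rule gives
$$\pi_j(n+\mathbf 1_i)-\pi_j(n)=\operatorname{Cov}(p_i,p_j\mid n)/\pi_i(n). \tag{2}$$
This leads to an elementary criterion, whose sufficiency part is the usual argument of [3, 16].

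**Lemma 1.** *A prior has falling reservation prices if and only if $\operatorname{Cov}(p_i,p_j\mid n)\le0$ for all $n$ and all $i\ne j$.*

*Proof.* Suppose the covariances are nonpositive, and let $y=\max\{R(n),x_i\}$. Only offers $j\ne i$ contribute to the sum in $Q(\cdot,y)$. Hence $Q(n+\mathbf 1_i,y)\le Q(n,y)\le0$, which gives (1).

Conversely, take $\beta=1$, $x_j=1$, all other payoffs below $1/2$, and $c$ small. Then $R=1-c/\pi_j>1/2$ at both $n$ and $n+\mathbf 1_i$. So (1) makes (2) nonpositive. ∎

**Example 1.** The distributions $(0.1,0.1,0.8)$ and $(0.4,0.4,0.2)$ are equally likely. Offer 2 pays 1, and the other payoffs and the outside option are negligible. There are two boxes, $c=0.26$ and $\beta=1$. Since $\pi_2(0)=0.25$, the rule stops at once. But offer 1 raises the probability of offer 2 to $0.34$. Opening one box, and the second only after offer 1, earns $-0.01+0.25\cdot0.08>0$.

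The example illustrates a general necessary condition: one failure must make the next one weakly more likely.

**Lemma 2.** *If $\mu$ justifies the rule and $T\subset[N]$, then $\pi(n)(T)$ is nondecreasing in $n$ on the histories that contain only offers from $T$.*

## 4 Prior Knowledge and the Reservation Price Rule

### 4.1 Cores

Let $\gamma$ be a nondecreasing set function on $[N]$ with $\gamma(\emptyset)=0$ and $\gamma([N])=1$. Suppose it is submodular, that is, $\gamma(S\cup T)+\gamma(S\cap T)\le\gamma(S)+\gamma(T)$. Then
$$K=\{p\in\Delta:\ p(S)\le\gamma(S)\text{ for all }S\}$$
is the core of the convex capacity $S\mapsto1-\gamma([N]\setminus S)$. I call such a set a *core*. It is also known as a base polytope. I use two standard facts (Shapley [18], Fujishige [7]).

* **(C1)** The vertices of $K$ are the points with $p(S)=\gamma(S)$ for all $S$ in some maximal chain of subsets.
* **(C2)** Each face $F$, including $K$ itself, determines a partition of $[N]$ into *blocks*. The directions parallel to $F$ are the vectors that sum to zero on every block. The face is a product of base polytopes, one for each block.

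### 4.2 Results

**Theorem 1.** *Let $K\subset\Delta$ be compact and convex and contain a point of $\Delta^\circ$. For priors satisfying Assumption P, the following are equivalent.*

1. *$K$ is the belief set of some prior that justifies the rule.*
2. *$K$ is the belief set of some prior with falling reservation prices.*
3. *$K$ is a core.*

*In this case the prior in 2 can be chosen to have support $K$, a log-concave density on the affine hull of $K$, and any prescribed mean in the relative interior $\operatorname{ri}K$.*

Each color may therefore be given its own core and initial forecast. With suitable priors, the rule is then optimal for choosing among colors as well as for stopping.

The implication from 3 to 2 rests on the following result.

**Theorem 2.** *Let $K$ be a core of dimension $N-1$. There are a number $\Lambda_0$ and a smooth convex function $\Phi$ on $\operatorname{ri}K$, bounded below, with the following property. For all $\Lambda\ge\Lambda_0$, $b\in\mathbb R^N$ and $n\in[0,\infty)^N$, the density on $\operatorname{ri}K$ proportional to*
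$$p^n\exp\big(b\cdot p-\Lambda\Phi(p)\big) \tag{3}$$
*has $\operatorname{Cov}(p_i,p_j)<0$ for all $i\ne j$.*

### 4.3 Admitted and Excluded Knowledge

The following kinds of knowledge define cores (see [7, 11]). They are admitted whenever they allow a strictly positive distribution.

i. Upper and lower bounds on the probability of each offer.

ii. Upper and lower bounds on the cumulative distribution function.

iii. A contamination or total variation neighborhood of a given distribution.

iv. Known shares of several groups of firms, each confined to a known set of offers.

By (C2), the following kinds are excluded.

v. Knowing only the mean of an attribute that takes at least three values, if the mean lies strictly inside their range. The directions of this set are not those of a partition.

vi. Knowing only that $p_1\ge p_2$, if $N\ge3$. The same objection applies to the facet $p_1=p_2$.

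vii. A small Euclidean or relative entropy ball around a point of $\Delta^\circ$, if $N\ge3$. This is not a polytope.

viii. A support consisting of at least two strictly positive distributions, any two of which have a strictly monotone likelihood ratio, if $N\ge4$. Any two members differ in at least three coordinates, whereas adjacent vertices of a core differ in two.

### 4.4 Why the Prior Must Be Constructed

One might hope to prove Theorem 1 by conditioning a Dirichlet prior on $K$. This does not work.

**Example 2.** Let $N=4$. Half of the firms make all offers with equal probability. The others form four equal groups confined to $\{1,2\}$, $\{1,3\}$, $\{2,4\}$ and $\{3,4\}$. This defines a core $K\subset\Delta^\circ$. *No prior with a continuous, strictly positive density on $K$ justifies the rule.*

To see this, take the vertex $v=(3,2,2,1)/8$ and put $s=v_1-p_1$ and $t=p_4-v_4$. The core lies in the cone
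$$s\ge 0,\qquad t\ge0,\qquad -t\le p_2-v_2\le s,$$
and agrees with it near $v$. After the history $n=m(3,1,1,0)$, the log-likelihood is concave and its linear term at $v$ is $-4m(s+t)$. By dominated convergence, $(4ms,4mt)$ converges, together with its moments, to the law with density $\frac12(x+y)e^{-x-y}$ on the positive quadrant. The covariance of this law is $2-(3/2)^2=-1/4$. Hence
$$\operatorname{Cov}(p_1,p_4\mid n)\sim\frac1{64m^2}>0 .$$
By (2), the condition of Lemma 2 fails for $T=\{1,2,3\}$.

In the example a long history presses the posterior into a corner, and the shape of the corner decides the sign of the covariance. The prior of Theorem 2 vanishes so fast at the boundary that every posterior stays close to a normal law. The covariance matrix of that law is designed to be the Laplacian of an electrical network, which has negative entries off the diagonal. Observations act as resistors attached to the nodes and preserve this form.

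The difficulty is that some covariances become arbitrarily small relative to others. The appendix therefore bounds the error of the normal approximation relative to each single entry.

## 5 Limitations and Extensions

Assumption P cannot be dropped from the necessity part.

**Example 3.** Give equal weight to $(\frac12,0,\frac12)$, $(0,\frac13,\frac23)$ and $(0,0,1)$. Offers 1 and 2 reveal the distribution. Until one of them appears, $\pi_3\ge13/18>2/3$. The three covariances are then $-\pi_1\pi_2$, $\pi_1(\frac12-\pi_3)$ and $\pi_2(\frac23-\pi_3)$, all negative. So (1) holds along every history of positive probability. Yet one edge of the belief set changes three coordinates, and the set is not a core.

Necessity also uses arbitrarily many boxes and all rankings of the offers. For instance, the prior of Example 1 satisfies (1) whenever offer 3 is the best one. I do not characterize the belief sets that are admitted for a single ranking. Finally, the proof gives no useful numerical value for $\Lambda_0$.

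Theorem 2 extends beyond search. Any base polytope can be translated and scaled into $\Delta^\circ$. Taking $n=0$ and using (C2), it is therefore the support of a log-concave measure whose coordinates are nonpositively correlated under every exponential tilt.

## 6 Conclusions

With finitely many offers, none of them ruled out, the reservation price rule can serve all searchers who share a prior only if their belief set is the core of a convex capacity. No further restriction on the belief set is needed, even for the stronger property that reservation prices always fall. The weights within the core still matter, as Example 2 shows. The corresponding question for a continuum of offers is left open.

## 7 Appendix

### 7.1 Proofs of Lemma 2 and Theorem 1

**Proof of Lemma 2.** Let $T$ be nonempty and proper, and put $s(n)=1-\pi(n)(T)$. Suppose that $s(n+\mathbf 1_i)>s(n)$ for some $i\in T$ and some history $n$ in $T$. Take $n$ as short as possible. Fix a sequence of offers that generates histories
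$$0=n^0,\ \dots,\ n^m=n,\ n^{m+1}=n+\mathbf 1_i .$$
Then $s(n^0)\ge\dots\ge s(n^m)$. Let $l$ be the first index with $s(n^l)=s(n)$.

Give payoff 0 to the offers in $T$ and to the outside option, and payoff 1 to the other offers. Take $m+2$ boxes and $c=s(n)+\eta$, with $\eta>0$ small. The rule continues exactly when there has been no success and $s>c$. If the first $l$ offers follow the sequence, it therefore stops at $n^l$.

On this event, continue instead for as long as the offers follow the sequence. A box opened at $n^r$ adds $s(n^r)-c$ in conditional expectation. This equals $-\eta$ for $l\le r\le m$, and it equals $s(n+\mathbf 1_i)-s(n)-\eta$ for $r=m+1$. The last history is reached with a positive probability that does not depend on $\eta$. For small $\eta$ the change is thus a strict improvement.

We may choose $\eta$ so that no reservation price equals the best payoff in hand at any of the finitely many histories. The decisions of the rule and the strict improvement then survive a small perturbation that makes the payoffs distinct. ∎

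**Proof of Theorem 1.** That 2 implies 1 is Adam's theorem.

*1 implies 3.* Let $\Sigma$ be the support of $\mu$, and put $\gamma(T)=\max_{p\in\Sigma}p(T)$. For nonempty $T$ and $\nu\in(0,\infty)^T$, let $M(\nu)$ be the set of maximizers of $p^\nu=\prod_{k\in T}p_k^{\nu_k}$ on $\Sigma$.

Call $\nu$ *regular* if the finite convex function $\nu\mapsto\max_\Sigma\log p^\nu$ is differentiable there. Regular points are dense. At such a point all maximizers have the same coordinates in $T$, since $(\log p_k)_{k\in T}$ is a subgradient for each of them. I claim that
$$p(T)=\gamma(T)\quad\text{for regular }\nu\text{ and }p\in M(\nu). \tag{4}$$

The ratio $\mathrm E[p(T)^{m+1}]/\mathrm E[p(T)^m]$ tends to $\gamma(T)$, and it is an average of $\pi(n)(T)$ over histories in $T$. So the supremum of $\pi(n)(T)$ over such histories is $\gamma(T)$. Lemma 2 now gives $\pi(\lfloor m\nu\rfloor)(T)\to\gamma(T)$ as $m\to\infty$. With $m_0=1/\min_k\nu_k$ we also have
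$$p^{m\nu}\le p^{\lfloor m\nu\rfloor}\le p^{(m-m_0)\nu}.$$
Hence these posteriors concentrate on every neighborhood of $M(\nu)$. This proves (4).

Next let $T\subset T'$, and let $\nu'\in(0,\infty)^{T'}$ tend to $(\nu,0)$. For $p'\in M(\nu')$ and $q\in\Sigma\cap\Delta^\circ$,
$$\prod_{k\in T}(p'_k)^{\nu'_k}\ge(p')^{\nu'}\ge q^{\nu'}\to q^\nu .$$
By Assumption P, such $q$ are dense in $\Sigma$. So every limit point of the $p'$ lies in $M(\nu)$. Thus $M(\nu')$ eventually lies in any given neighborhood of $M(\nu)$.

Take a chain $T_1\subset\dots\subset T_m$ of nonempty sets and $\eta>0$. By (4) and the last paragraph, we can successively choose regular $\nu^r$ on $T_r$ such that
$$p(T_l)>\gamma(T_l)-\eta\quad\text{for all }l\le r\text{ and }p\in M(\nu^r).$$
Letting $\eta\to0$, compactness gives a point of $\Sigma$ at which $p=\gamma$ on the whole chain.

For the chain $S\cap T\subset S\cup T$, such a point yields
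$$\gamma(S\cap T)+\gamma(S\cup T)=p(S)+p(T)\le\gamma(S)+\gamma(T).$$
So $\gamma$ defines a core. This core contains $\Sigma$, and by (C1) all its vertices belong to $\Sigma$. It therefore equals $K$.

*3 implies 2.* By (C2), $K$ is a product over its blocks. Each factor is a point or a multiple of a core of full dimension. On each factor of the second kind take the density (3) with $n=0$ and large $\Lambda$, and make the factors independent.

Since $p^n$ is a product, the factors stay independent under every posterior. Theorem 2 and Lemma 1 then give falling reservation prices. Assumption P holds because $\operatorname{ri}K\subset\Delta^\circ$.

To obtain a mean $q\in\operatorname{ri}K$, choose $b$ to minimize $\mathrm E\,e^{b\cdot(p-q)}$, the expectation being taken under the prior with $b=0$. A minimum exists because this function is coercive on the directions parallel to $K$. The first-order condition says that the tilted prior has mean $q$. ∎

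### 7.2 Construction of the Prior

Fix a core $K$ of dimension $N-1$. The letter $C$ and the constants implied by $\lesssim$ depend only on $K$. The sets $S,S',T$ are nonempty proper subsets of $[N]$, and $\partial_S$ is the derivative in direction $\mathbf 1_S$.

A *network* is a symmetric matrix $A$ with zero row sums and off-diagonal entries $-a_{kl}<0$. The $a_{kl}$ are its *weights*, and
$$u^\top Av=\sum_{k<l}a_{kl}(u_k-u_l)(v_k-v_l).$$
Write $a(S)=\mathbf 1_S^\top A\mathbf 1_S$ for the total weight across $S$.

Up to a constant vector, every $v$ equals $\sum_rg_r\mathbf 1_{S_r}$, where $g_r>0$ and the $S_r$ are its upper level sets. Since these sets are nested,
$$g_r\,a(S_r)\le\mathbf 1_{S_r}^\top Av,\qquad g_r^2\,a(S_r)\le v^\top Av. \tag{5}$$

I use two inequalities for weights, each required for all distinct indices:
$$a_{ij}\gtrsim\min(a_{il},a_{lj}), \tag{6}$$
$$a_{ij}a_{kl}\gtrsim\min(a_{ik}a_{jl},\,a_{il}a_{jk}). \tag{7}$$
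The first implies the second, by an argument of Gromov [9]. By symmetry, let $a_{ik}$ be the largest weight on the right of (7). Then (6) gives $a_{ij}\gtrsim a_{jk}$ and $a_{kl}\gtrsim a_{il}$.

**Lemma 3.** *There is a smooth convex function $\phi$ on $\mathbb R^N$ whose gradient $P$ induces a diffeomorphism from $\mathbb R^N/\mathbb R\mathbf 1$ onto $\operatorname{ri}K$. Its Hessian $L$ is a network whose weights $w_{kl}$ satisfy (6). There are 1-Lipschitz functions $r_{kl}\ge1$ such that*
$$w_{kl}\gtrsim r_{kl}^{-3/2},\qquad|\nabla^mw_{kl}|\lesssim r_{kl}^{-3/2-m}\quad(m=0,1,2). \tag{8}$$

*Proof.* Let $\Pi$ be the Euclidean projection onto $K$, and let $Z$ be a standard normal vector. Define
$$P(\theta)=\frac12\int_1^\infty\mathrm E\,\Pi(\theta/s+Z)\,s^{-3/2}\,ds\ \in K .$$

Let $\mathcal N_F$ be the normal cone of a face $F$. The full-dimensional polyhedra $F+\mathcal N_F$ tile $\mathbb R^N$. On each of them, the derivative of $\Pi$ is the orthogonal projector onto the directions of $F$. Call $F$ a *$kl$-face* if $k$ and $l$ lie in the same block. In particular, $K$ is a $kl$-face. By (C2), $-\partial_l\Pi_k$ lies in $[1/N,1]$ on the tiles of $kl$-faces and vanishes on the other tiles.

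Let $\rho_{kl}$ be the distance to the union of the normal cones of $kl$-faces. It is positively homogeneous. Put $r_{kl}=1+\rho_{kl}$ and $W_{kl}(x)=-\mathrm E\,\partial_l\Pi_k(x+Z)$.

Since $K$ is bounded, Gaussian decay gives $|\nabla^mW_{kl}|\lesssim e^{-\rho_{kl}}$ for each fixed $m$. Also $W_{kl}\gtrsim1$ wherever $\rho_{kl}\le1$. Indeed, for $y\in\mathcal N_F$ the tile of $F$ contains the translate by $y$ of the fixed set $F+\{z\in\mathcal N_F:|z|\le1\}$, which has positive volume.

The derivative of $P$ is therefore a network with weights
$$w_{kl}(\theta)=\frac12\int_1^\infty W_{kl}(\theta/s)\,s^{-5/2}\,ds .$$
The range $s\ge r_{kl}(\theta)$ gives the lower bound in (8). The upper bounds follow from $\int_0^\infty e^{-r/s}s^{-5/2-m}ds\lesssim r^{-3/2-m}$.

By Hoffman's bound [10], the distance to the intersection of two polyhedral cones is at most a constant times the larger of the distances to them. The intersection of $\mathcal N_F$ and $\mathcal N_{F'}$ is the normal cone of the smallest face containing $F$ and $F'$. If these are an $il$-face and an $lj$-face, that face is an $ij$-face. Hence $r_{ij}\lesssim\max(r_{il},r_{lj})$, which gives (6).

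Because its derivative is a network, $P$ is the gradient of a convex function $\phi$. Modulo constants it is an injective local diffeomorphism, so its range lies in $\operatorname{ri}K$. The variational inequality for $\Pi$ and dominated convergence give $\theta\cdot P(t\theta)\to\max_{p\in K}\theta\cdot p$ as $t\to\infty$. For $q\in\operatorname{ri}K$, the convex function $\phi(\theta)-\theta\cdot q$ thus tends to infinity along every ray of $\mathbb R^N/\mathbb R\mathbf 1$. At its minimum, $P=q$. ∎

Let $\Phi$ be the convex conjugate of $\phi$. It is smooth on $\operatorname{ri}K$ and at least $-\phi(0)$. With $\nu=n/\Lambda$, the density (3) is $e^{-\Lambda V}$, where
$$V(p)=\Phi(p)-\sum_k\nu_k\log p_k-b\cdot p/\Lambda .$$
Put $p=P(\theta)$ and $\xi_k=\theta_k-\nu_k/p_k-b_k/\Lambda$. Then $dV=\xi\cdot dp$.

The map $\theta\mapsto\xi$ commutes with adding constants. Its derivative is $I+DL$, where $D$ is diagonal with entries $D_k=\nu_k/p_k^2$. Looking at an extreme coordinate of $v$ shows that $\|(I+DL)v\|_\infty\ge\|v\|_\infty$. By Hadamard's theorem, a smooth self-map of $\mathbb R^N$ whose derivative has a uniformly bounded inverse is a diffeomorphism. So $\theta$ is a smooth function of $\xi$, it is nonexpansive in the maximum norm, and
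$$A:=\partial p/\partial\xi=L(I+DL)^{-1}.$$

**Lemma 4.** *The matrix $A$ is a network. Uniformly in $n,b,\Lambda$ and $\xi$, its weights satisfy $a_{kl}\lesssim1$, inequality (7), and*
$$a_{kl}(\xi')\le C(1+|\xi-\xi'|)^C\,a_{kl}(\xi), \tag{9}$$
$$|\partial_S\log a_{kl}|\lesssim a(S)^{2/3},\qquad|\partial_S\partial_T\log a_{kl}|\lesssim a(S)^{2/3}a(T)^{2/3}. \tag{10}$$
*The derivatives are taken with respect to $\xi$.*

*Proof.* **Step 1: estimates in $\theta$.** Call a positive function of $\theta$ *slow* if it satisfies the analogues of (9) and (10) in the variable $\theta$, with $w(S)$ and $w(T)$ on the right of (10). Sums, products, quotients and positive multiples of slow functions are slow. The constants do not depend on the multiples.

The weights $w_{kl}$ are slow. Indeed, (9) follows from (8). Moreover, $\partial_Sw_{kl}=-\partial_k(L\mathbf 1_S)_l$, and $(L\mathbf 1_S)_l$ is, up to sign, a sum of weights across $S$. So (8) gives
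$$|\partial_Sw_{kl}|\lesssim\min\{w_{kl},w(S)\}^{5/3},\qquad|\partial_S\partial_Tw_{kl}|\lesssim\min\{w_{kl},w(S),w(T)\}^{7/3}.$$
These bounds imply (10).

The coordinates $P_k$ are slow as well. Raising $\theta_l$ by $r_{kl}$ lowers $P_k$ by at least a constant times $r_{kl}^{-1/2}$, and $P_k$ stays positive. Hence $w_{kl}^{1/3}\lesssim P_k$. Now $\partial_SP_k$ is, up to sign, a sum of weights $w_{kl}$ across $S$, each of which is $\lesssim P_k\,w(S)^{2/3}$. Together with the slowness of these weights, this gives (10). Integrating $|\nabla P_k|\lesssim\sum_lw_{kl}$ along a segment gives (9), because the $w_{kl}$ satisfy (9) and $w_{kl}\lesssim P_k$.

**Step 2: adding the data.** We can pass from $L$ to $A$ by switching on one $D_k$ at a time. If $A$ denotes the current matrix and $m=1+D_kA_{kk}$, the next matrix is $A-(D_k/m)A\mathbf 1_k\mathbf 1_k^\top A$. Its weights are
$$a'_{ik}=a_{ik}/m,\qquad a'_{ij}=a_{ij}+D_ka_{ik}a_{jk}/m\quad(i,j\ne k).$$
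These formulas contain no subtraction, so the final weights are positive and slow. As $\theta$ is nonexpansive in $\xi$, this proves (9). Each step lowers the quadratic form, so $a(S)\le w(S)\lesssim1$.

To prove (7), put $u_{ij}=a_{ij}/(a_{ik}a_{jk})$ for $i,j\neq k$. For quadruples containing $k$, inequality (7) for $a$ is exactly (6) for $u$. For the other quadruples it is (7) for $u$, which follows from (6). The step replaces $u_{ij}$ by $m^2u_{ij}+mD_k$, and this preserves (6). Since $L$ satisfies (7), so does $A$.

**Step 3: estimates in $\xi$.** For $v$ decomposed into level sets, put $[v]=\sum_rg_r\,w(S_r)^{2/3}$. The logarithm of a slow function has first derivative $\lesssim[v]$ along $v$, and second derivative $\lesssim[v][v']$ along $v$ and $v'$. By (5),
$$[v]\lesssim\max_{S'}\,|\mathbf 1_{S'}^\top Lv|\,/\,w(S')^{1/3}. \tag{11}$$

Let $v=(\partial\theta/\partial\xi)\mathbf 1_T$, so that $Lv=A\mathbf 1_T$. We have
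$$|\mathbf 1_{S'}^\top A\mathbf 1_T|\le\min\{a(S'),a(T)\}\le w(S')^{1/3}a(T)^{2/3}.$$
Hence $[v]\lesssim a(T)^{2/3}$. This proves the first bound in (10), for the $w_{kl}$ as well as the $a_{kl}$.

Let a dot denote the $\xi$-derivative along $\mathbf 1_S$. Then $L\dot v=\dot A\mathbf 1_T-\dot Lv$. The first bound gives
$$|\mathbf 1_{S'}^\top L\dot v|\lesssim a(S)^{2/3}\Big(\min\{a(S'),a(T)\}+\sum_rg_r\min\{w(S'),w(S_r)\}\Big)\lesssim a(S)^{2/3}\,w(S')^{1/3}\,a(T)^{2/3}.$$
By (11), $[\dot v]\lesssim a(S)^{2/3}a(T)^{2/3}$. The chain rule now gives the second bound in (10). ∎

### 7.3 The Normal Approximation

Take a spanning tree of maximal total weight in a network $A$. For a tree edge $e$, let $a_e$ be its weight and let $S_e$ be one of the two components left when $e$ is removed. Put
$$z_{ke}=|(A\mathbf 1_{S_e})_k|/\sqrt{a_e}>0 .$$

**Lemma 5.** *If $A$ satisfies (7), then $a(S_e)\lesssim a_e$, and $z_{ke}z_{le}\lesssim a_{kl}$ for $k\ne l$.*

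*Proof.* By maximality, $a_{kl}\le a_e$ for each edge $e$ on the tree path from $k$ to $l$. This gives the first claim.

Next I show that along any tree path, labeled $0,1,\dots,m$,
$$a_{0m}\lesssim a_{0r}\qquad(1\le r\le m). \tag{12}$$
Use induction on $m$ and then on $r$. The cases $r=1$ and $r=m$ are clear. Otherwise (7) gives
$$a_{0r}\,a_{r-1,m}\gtrsim\min(a_{0m}\,a_{r-1,r},\ a_{0,r-1}\,a_{rm}).$$
Here $a_{r-1,m}\le a_{r-1,r}$ by maximality. Also $a_{r-1,m}\lesssim a_{rm}$, by (12) for the shorter path from $m$ to $r-1$. Hence $a_{0r}\gtrsim\min(a_{0m},a_{0,r-1})$, which proves (12).

Now let $e=uv$, with $k$ on the side of $u$. By (12), $z_{ke}\lesssim a_{kv}/\sqrt{a_{uv}}$. It remains to show
$$a_{kv}a_{lu}\lesssim a_{kl}a_{uv}\ \text{ if $l$ is on the side of $v$},\qquad a_{kv}a_{lv}\lesssim a_{kl}a_{uv}\ \text{ otherwise}.$$
If $k$ or $l$ is an endpoint of $e$, this is an identity or a case of (12). If not, (7) gives $a_{kl}a_{uv}\gtrsim\min(a_{ku}a_{lv},a_{kv}a_{lu})$. By (12), both products in the minimum are at least a constant times the required one. ∎

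The next lemma controls a covariance even when the gradients involved have very different sizes. Its proof uses duplicated variables, a device from statistical mechanics (see Ginibre [8]). From now on $H$ stands for a bound of the form $C(1+|t|)^C$, where $C$ may change from line to line.

**Lemma 6.** *Fix $d$. For each $\varepsilon$ in a sequence tending to zero, let $\alpha_1,\dots,\alpha_d$ be positive numbers, $\bar B$ a symmetric matrix, and $U,F,G$ smooth functions on $\mathbb R^d$. Put $\kappa_{ef}=\min(\alpha_e/\alpha_f,\alpha_f/\alpha_e)$. Suppose that, with constants independent of $\varepsilon$:*

* *(a) $\bar B\succeq I$, $\ |\bar B_{ef}|\le C\kappa_{ef}$, $\ |U-\frac12t^\top\bar Bt|\le\varepsilon H$, and $|\partial_e\partial_fU-\bar B_{ef}|\le\varepsilon H\kappa_{ef}$.*
* *(b) $|\partial_eF(0)|\le C\alpha_e$ and $|\partial_eF-\partial_eF(0)|\le\varepsilon H\alpha_e$. The same holds for $G$ with $1/\alpha_e$ in place of $\alpha_e$.*
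* *(c) For every $M$ there is a $C_M$ with $e^{-U}\le C_M(1+|t|)^{-M}$ for all sufficiently small $\varepsilon$.*

*Then, under the density proportional to $e^{-U}$,*
$$\operatorname{Cov}(F,G)-\nabla F(0)^\top\bar B^{-1}\nabla G(0)\to0 .$$

*Proof.* The subtracted term is the covariance in the *normal model*, in which $U$ is replaced by $U^0=\frac12t^\top\bar Bt$ and $F,G$ by their linearizations at zero. Order the coordinates so that $\alpha_1\ge\dots\ge\alpha_d$.

Write two independent draws as $t_e=x_e+\sigma_ey_e$ and $t'_e=x_e-\sigma_ey_e$, with $y_e\ge0$ and $\sigma_e=\pm1$. Then $2\operatorname{Cov}(F,G)=\mathrm E\,\Gamma(x,y)$, where
$$\Gamma=\mathrm E\big[(F(t)-F(t'))(G(t)-G(t'))\mid x,y\big].$$
For fixed $(x,y)$, expand in the products $\sigma_X=\prod_{e\in X}\sigma_e$:
$$-U(t)-U(t')=\sum_{|X|\text{ even}}J_X\sigma_X,\qquad F(t)-F(t')=\sum_{|X|\text{ odd}}F_X\sigma_X,$$
and likewise for $G$.

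A coefficient with index $X$ is a signed average of differences in any chosen coordinate of $X$. It is also a signed average of mixed second differences in any two coordinates of $X$. For nonempty index sets, with $H$ evaluated at $|x|+|y|$, conditions (a) and (b) therefore give
$$|J_X|\le H\frac{\alpha_{\max X}}{\alpha_{\min X}},\qquad|F_X|\le H\alpha_{\max X},\qquad|G_Y|\le\frac H{\alpha_{\min Y}}. \tag{13}$$
The differences between these coefficients and those of the normal model obey the same bounds with an extra factor $\varepsilon$.

Put $\lambda_r=\alpha_{r+1}/\alpha_r$ and write $J_X=\tilde J_X\prod_{\min X\le r<\max X}\lambda_r$. The conditional law of $\sigma$ is proportional to $\exp\sum_{X\neq\emptyset}J_X\sigma_X$. So
$$\Gamma=\sum_{X,Y}F_XG_Y\,h_{XY}(\tilde J,\lambda),\qquad h_{XY}=\mathrm E[\sigma_X\sigma_Y\mid x,y].$$
Regard $h_{XY}$ as a function of free variables $\tilde J$ and $\lambda\in[0,1]^{d-1}$. Its derivatives in $J$ are joint cumulants of signs and hence bounded. So each of its partial derivatives in $(\tilde J,\lambda)$ is bounded by a polynomial in $|\tilde J|$.

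If $\max X\ge\min Y$, then $\alpha_{\max X}/\alpha_{\min Y}\le1$, and (13) bounds the term directly. Otherwise take any $r$ with $\max X\le r<\min Y$. When $\lambda_r=0$, reversing $\sigma_1,\dots,\sigma_r$ preserves the law of $\sigma$ and changes the sign of $\sigma_X\sigma_Y$. So $h_{XY}=0$ there. Integrating from zero in all these $\lambda_r$ gives
$$h_{XY}=\frac{\alpha_{\min Y}}{\alpha_{\max X}}\,\tilde h_{XY},$$
where $\tilde h_{XY}$ is an average of a mixed partial derivative. Both $\tilde h_{XY}$ and its gradient in $\tilde J$ are polynomially bounded. The ratio in front cancels the one that (13) gives for $F_XG_Y$.

Let $\Gamma^0$ be the analogue of $\Gamma$ in the normal model. We have shown that $|\Gamma^0|\le H$ and $|\Gamma-\Gamma^0|\le\varepsilon H$. Finally,
$$|e^{-U}-e^{-U^0}|\le\varepsilon H\,(e^{-U}+e^{-U^0}),$$
and $\int e^{-U^0}$ is bounded away from zero. Integrating and using (c) proves the lemma. ∎

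**Proof of Theorem 2.** Suppose the claim fails for the function $\Phi$ of Section 7.2. Then there are a fixed pair $i\ne j$ and a sequence $(\Lambda,n,b)$ with $\Lambda\to\infty$ along which $\operatorname{Cov}(p_i,p_j)\ge0$. Put $\varepsilon=\Lambda^{-1/2}\le1$. A bar denotes the value at $\xi=0$.

**Step 1: coordinates.** Take a maximal spanning tree of $\bar A$, and let $S_e$ be the side of $e$ that does not contain $i$. Any two of these sets are nested or disjoint. Parametrize $\operatorname{ri}K$ by $t\in\mathbb R^{N-1}$ through
$$\xi=\varepsilon\,\Xi t,$$
where $\Xi$ has columns $\mathbf 1_{S_e}/\sqrt{\bar a_e}$. Put $B(t)=\Xi^\top A(\xi)\,\Xi$.

The matrix $B$ is symmetric, and it is the derivative of $t\mapsto\Xi^\top p/\varepsilon$. Hence $\partial_gB_{ef}$ is symmetric in all three indices. Keeping only the tree edges in the quadratic form of $\bar A$ shows that $\bar B\succeq I$. The density of $t$ is proportional to $e^{-U}$, where
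$$U=\Lambda(V-\bar V)-\log(\det B/\det\bar B),\qquad\nabla_t(\Lambda V)=B(t)\,t .$$

Put $F=p_i/\varepsilon$, $G=p_j/(\varepsilon\bar a_{ij})$ and $\alpha_e=\bar z_{ie}$. Then $|\partial_eF(0)|=\alpha_e$. Lemma 5 gives $|\partial_eG(0)|=\bar z_{je}/\bar a_{ij}\lesssim1/\alpha_e$. It also gives
$$\alpha_e|\bar B_{ef}|\le\sum_{l\in S_f}\frac{\bar z_{ie}\bar z_{le}}{\sqrt{\bar a_f}}\lesssim\sum_{l\in S_f}\frac{\bar a_{il}}{\sqrt{\bar a_f}}=\alpha_f .$$
By symmetry, $|\bar B_{ef}|\lesssim\kappa_{ef}$.

**Step 2: variation of the weights.** I claim that
$$H^{-1}\le a_{kl}/\bar a_{kl}\le H. \tag{14}$$
Fix $t$. Call an edge $e$ *light* if $\bar a_e^{1/6}(1+|t|)\le\delta$, where $\delta$ is a small constant.

First move the light coordinates along a segment from zero to their values in $t$. As long as all weights are at most twice their initial values, (10) and Lemma 5 bound the change in each $\log a_{kl}$ by
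$$C\sum_{e\text{ light}}|t_e|\,\bar a_e^{1/6}\le CN\delta .$$
For small $\delta$ this is below $\log2$. So the weights stay within a factor two of their initial values on the whole segment.

Then move the other coordinates. For them $\bar a_e^{-1/2}\lesssim(1+|t|)^3$, so $\xi$ moves by at most $C(1+|t|)^4$. Now (9) gives (14).

By (10) and (14), the first and second $t$-derivatives of $a_{kl}$ are bounded by $\varepsilon H\bar a_{kl}$. The same bound follows for $|a_{kl}-\bar a_{kl}|$. Each of $B_{ef}$, $\partial_eF$ and $\partial_eG$ is a constant multiple of a sum of weights, so it obeys the same bounds relative to its value at zero. This proves (b). It also shows that $B_{ef}-\bar B_{ef}$ and its first two derivatives are bounded by $\varepsilon H\kappa_{ef}$.

**Step 3: condition (a).** By (14), $B\succeq H^{-1}I$. The matrix with entries $\alpha_eB_{ef}/\alpha_f$ has entries bounded by $H$ and determinant at least $H^{-1}$. By Cramer's rule and symmetry, the entries of $B^{-1}$ therefore satisfy $|B^{ef}|\le H\kappa_{ef}$.

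The symmetry of the derivatives of $B$ gives
$$\partial_e\partial_fU=B_{ef}+\sum_gt_g\,\partial_gB_{ef}-\sum_{g,h}B^{gh}\,\partial_g\partial_hB_{ef}+\sum_{g,h,k,l}B^{gh}(\partial_hB_{ek})B^{kl}(\partial_gB_{lf}),$$
where all indices run over tree edges. Since $\kappa_{ek}\kappa_{kl}\kappa_{lf}\le\kappa_{ef}$, we obtain $|\partial_e\partial_fU-\bar B_{ef}|\le\varepsilon H\kappa_{ef}$.

Moreover, $\nabla U-\bar Bt=(B-\bar B)t-\nabla\log\det B$ is bounded by $\varepsilon H$, and $U(0)=0$. This proves (a).

**Step 4: condition (c).** This is the self-concordance argument of Nesterov and Nemirovskii [14]. For a unit vector $\omega$, put $v=\varepsilon\,\Xi\omega$ and
$$\psi(\tau)=\omega^\top B(\tau\omega)\,\omega=\Lambda\,v^\top A(\tau v)\,v .$$
Decompose $v$ into level sets. By (10), the bound $a(S)\lesssim1$, and (5),
$$|\psi'|\lesssim\psi\sum_rg_r\,a(S_r)^{1/2}\lesssim\varepsilon\psi^{3/2}.$$
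As $\psi(0)\ge1$, it follows that $\psi(\tau)\ge(1+C\varepsilon\tau)^{-2}$. For any $M$ and all sufficiently small $\varepsilon$, therefore,
$$\Lambda(V-\bar V)\ge\int_0^{|t|}\frac{\tau\,d\tau}{(1+\tau/\sqrt M)^2}\ge M\log(1+|t|)-C_M .$$
Since $\det B/\det\bar B\le H$, condition (c) follows.

**Step 5: conclusion.** We have $\bar A\,\Xi\,\bar B^{-1}\Xi^\top\bar A=\bar A$, because the two sides agree on $\mathbf 1$ and on the columns of $\Xi$. Hence
$$\nabla F(0)^\top\bar B^{-1}\nabla G(0)=\bar A_{ij}/\bar a_{ij}=-1 .$$
Lemma 6 now gives $\Lambda\operatorname{Cov}(p_i,p_j)/\bar a_{ij}\to-1$. This contradicts the choice of the sequence. ∎
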